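# BAYESIAN OPTIMIZATION COVERS THE PARETO SET AT THE CLAIRVOYANT RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-objective Bayesian optimization aims to spread a limited number of evaluations over an unknown Pareto set. We determine how well this can be done for $m$ noise-free objectives of $d\ge m-1$ variables under a twice differentiable Gaussian process prior. The smallest achievable expected average distance from the Pareto set to $N$ queried points is asymptotic to $\kappa N^{-1/(m-1)}$, with an explicit constant $\kappa$. A clairvoyant who is given the objectives has the same rate and the same constant. Minimum Filling Distance Search (MFDS), greedy or with look-ahead, attains this rate. Its constant exceeds the optimum by a factor that does not depend on $d$: essentially at most $4$ for two objectives, and tending to $1$ as $m$ grows. This holds for unmodified MFDS with the squared exponential kernel, and with Matérn kernels after an arbitrarily small random perturbation of the queries.

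## 1 INTRODUCTION

Bayesian optimization (BO) uses a probabilistic model to decide where to evaluate expensive functions. With several objectives the solution is a Pareto set, and the evaluated designs should come close to every part of it. A space-filling design with $N$ points has spacing of order $N^{-1/d}$. The Pareto set of $m$ smooth objectives typically has dimension only $k=m-1$ (Smale, 1973), so someone who knew it could achieve spacing $N^{-1/k}$. A sequential policy must find the set and cover it with the same evaluations.

Anonymous (n.d.) made coverage the objective of BO, wrote the optimal policy as a dynamic program, and proposed MFDS as a one-step approximation. That paper gives a single-objective convergence argument, without a rate, under an unverified continuity property of the minimizer distribution. It leaves the multi-objective analysis open. Two questions follow: what does it cost not to know the Pareto set, and what does it cost to plan only one step ahead?

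We show that the first cost is asymptotically zero and that the second is bounded by a factor independent of $d$. For two objectives, let $\mathsf L$ be the expected length of the Pareto set. In every input dimension, the asymptotic expected average distance is

$$\frac{\mathsf L}{4N}\ \text{for the clairvoyant and for the optimal policy},\qquad \text{at most }\frac{\mathsf L}{(1-2\theta)^2N}\ \text{for MFDS}.$$

Here $\theta$ is the relative size of a random jitter of the queries. It can be any small positive number, and it can be zero for the squared exponential (SE) kernel. The Pareto set may be disconnected, have singular points, or lie on the boundary of the domain.

Section 2 sets up the problem and Section 3 defines the policies. Section 4 proves the main theorem. Section 5 treats Matérn priors without jitter, and Section 6 concludes.

## 2 BAYESIAN OPTIMIZATION

**Multi-objective Bayesian optimization.** Let $\mathcal X=[0,1]^d$, $2\le m\le d+1$ and $k=m-1$. We minimize $f=(f_1,\dots,f_m)$, whose Pareto set is $\mathcal X^*(f)$. A query at $x$ returns $f(x)$ exactly.

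The $f_i$ are independent. Each is a deterministic $C^2$ function plus a centered stationary Gaussian process (GP) with $C^2$ paths, whose spectral density is bounded away from zero near the origin. This includes the SE kernel and Matérn kernels with $\nu>2$.

**Coverage.** A *weighting* is a measurable map $f\mapsto\mu_f$, where $\mu_f$ is a probability measure on $\mathcal X^*(f)$. Write $d_{\min}(X,z)=\min_{x\in X}|x-z|$. A policy $\pi$ that queries the set $X_N$ has risk

$$\mathcal R_N(\pi)=\mathbb E\int d_{\min}(X_N,z)\,\mu_f(dz).$$

Let $\mathcal H^k$ be $k$-dimensional Hausdorff measure. The *volume weighting* is normalized $\mathcal H^k$ on $\mathcal X^*(f)$, with any convention when that volume is zero. It is measurable by the theorem on Hausdorff measures of sections (Dellacherie, 1972), and it gives the average minimum distance of Anonymous (n.d., eq. 14).

**The clairvoyant.** For a finite measure $\mu$ and real $K\ge1$, let

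$$e_K(\mu)=\min_{|S|\le K}\int d_{\min}(S,z)\,\mu(dz),\qquad \bar e_K=\mathbb E\,e_K(\mu_f).$$

Every policy has $\mathcal R_N(\pi)\ge\bar e_N$. Let $Z_k=\lim_K K^{1/k}e_K(\mathrm{Unif}[0,1]^k)$ be Zador's constant, so that $Z_1=1/4$ (Graf & Luschgy, 2000). If $\rho$ is the density of the $\mathcal H^k$-absolutely continuous part of $\mu$, put

$$Q(\mu)=Z_k\Big(\int\rho^{k/(k+1)}\,d\mathcal H^k\Big)^{1+1/k}.$$

Earlier guarantees, and the sources of our techniques, are discussed in *Appendix* A.1.

## 3 MINIMUM FILLING DISTANCE SEARCH

**Queries.** With budget $N$, we start from a deterministic initial design of $n_0\le\sqrt N$ points whose fill distance $h_N$ tends to zero. Fix $\theta\in[0,1/4]$. Given the current design $X$, a policy chooses a *center* $\bar x\in\mathcal X$ and queries

$$x=\Pi\big(\bar x+\theta\,d_{\min}(X,\bar x)\,\xi\big).\tag{1}$$

Here $\Pi$ is the projection onto $\mathcal X$, and $\xi$ is an independent uniform point of the unit ball. A design obtained from at most $N$ such steps, with any adaptive choice of centers, is *admissible*.

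Let $\mathcal D$ be the history, $p=\mathbb E[\mu_f\mid\mathcal D]$ and $\varrho(z)=d_{\min}(X,z)$. The posterior loss and the best one-step gain are

$$G=\int\varrho\,dp,\qquad \gamma=\max_{\bar x}\ \mathbb E_\xi\int\big[\varrho(z)-|x-z|\big]_+\,p(dz).$$

**Greedy and look-ahead MFDS.** A *greedy* step uses a center attaining $\gamma$. By the tower property, the conditional expected loss after it is $V=G-\gamma$. The look-ahead acquisition function is

$$u_n(\bar x)=V_n-\mathbb E[V_{n+1}\mid\mathcal D_n,\bar x].$$

An *MFDS policy* always chooses a center whose $u_n$ is at least that of a greedy center, and makes its last step greedy. For $\theta=0$ this includes both the greedy and the one-step-look-ahead policy of Anonymous (n.d., eq. 17).

**Two properties of the gain.** For every nonempty finite $S\subset\mathcal X$,

$$|S|\,\gamma\ \ge\ \int\big[(1-2\theta)\varrho(z)-d_{\min}(S,z)\big]_+\,p(dz).\tag{2}$$

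Indeed, if $|\bar x-z|\le\varrho(z)$, then $d_{\min}(X,\bar x)\le2\varrho(z)$, and hence $|x-z|\le|\bar x-z|+2\theta\varrho(z)$. Summing the gains of the centers in $S$ gives (2).

Now let $\mathbb B$ be a ball of radius $r$, and take for $S$ an $r/8$-net of $\mathbb B\cap\mathcal X$. Then (2) gives

$$\int_{\mathbb B\cap\{r/2<\varrho\le r\}}\varrho\,dp\ \le\ C_d\,\gamma.\tag{3}$$

## 4 CONVERGENCE RATE PROOF FOR MFDS

The proof compares $f$ with a second draw $f'$ from the posterior, in three steps: (1) Pareto points of $f'$ that are close to the design are nearly critical for $f$, apart from a few exceptions; (2) consequently $p$ can be quantized almost as well as $\mu_f$; (3) inequality (2) turns this into a recursion for the risk.

We work in either of two settings.

- **(J)** $0<\theta\le1/4$.
- **(S)** $\theta=0$, the paths are $C^\infty$, and $h_N\le N^{-a}$ for some $a>0$ and all large $N$.

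**Theorem 1.** *For every weighting, $\kappa=\mathbb E\,Q(\mu_f)$ is finite, and the following hold.*

*(a) The optimal policy matches the clairvoyant:*
$$\lim_{N\to\infty}N^{1/k}\inf_\pi\mathcal R_N(\pi)=\lim_{N\to\infty}N^{1/k}\bar e_N=\kappa.$$

*(b) Under (J) or (S), MFDS policies satisfy*
$$\limsup_{N\to\infty}N^{1/k}\mathcal R_N\le\Big(\frac{1+1/k}{1-2\theta}\Big)^{1+1/k}\kappa.$$

*(c) For the volume weighting, $\kappa=Z_k\,\mathbb E\big[\mathcal H^k(\mathcal X^*(f))^{1/k}\big]>0$.*

**Notation.** Constants $c,C$ depend only on $d,m,\theta,a$ and the prior. The norm $\|\cdot\|$ is the largest supremum of the Euclidean norm of a derivative of order at most $q$. We take $q=2$ under (J), and an integer $q\ge1+3/a$ under (S). Fernique's theorem gives $\mathbb P(\|f\|>B)\le Ce^{-cB^2}$.

A *scale* is a number $2^{-i}\sqrt d$ with $i\ge0$ an integer. Given $\mathcal D$, let $f'$ be a conditionally independent copy of $f$. Then $f'$ has the prior law, $f'=f$ on $X$, and $p=\mathbb E[\mu_{f'}\mid f,\mathcal D]$.

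Let $\Delta\subset\mathbb R^m$ be the probability simplex. For each closed face $F$ of $\mathcal X$, including $\mathcal X$ and its vertices, put $\Omega_F=F\times\Delta$. Points of different $\Omega_F$ are regarded as distinct and infinitely far apart. For $\omega=(x,\lambda)\in\Omega_F$, let

$$\Phi^f(\omega)=\nabla_F(\lambda\cdot f)(x),\qquad \varsigma(\omega)=\sigma_{\min}\big(\nabla_F^2(\lambda\cdot f)(x)\big).$$

Derivatives are taken along $F$, and $\sigma_{\min}$ is the least singular value. At vertices set $\Phi^f=0$ and $\varsigma=\infty$. The map $\Phi^f$ is $2\|f\|$-Lipschitz.

By Gordan's theorem, a Pareto point $z$ in the relative interior of $F$ has a $\lambda\in\Delta$ with $\Phi^f(z,\lambda)=0$. Taking the $\lambda$ of least norm, we call $(z,\lambda)\in\Omega_F$ the *lift* of $z$.

For each scale $s$, fix a maximal $s$-separated subset of each $\Omega_F$. Let $\mathcal C_t(s)$ be the set of these net points at which $|\Phi^f|\le ts$. We first count them.

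**Lemma 1.** *There is a function $\psi$ with $\psi(\tau)\to0$ as $\tau\to0$ such that, for all $t\ge1$ and all scales $s$,*

$$\big(\mathbb E|\mathcal C_t(s)|^2\big)^{1/2}\le Ct^ds^{-k},\qquad \mathbb E\,\big|\mathcal C_t(s)\cap\{\varsigma\le\tau\}\big|\le Ct^d\psi(\tau)s^{-k}.$$

**Proof.** Fix $F$ of dimension $j$. Its net has at most $Cs^{-j-k}$ points, which settles the case $j=0$. Otherwise take $\omega=(x,\lambda)$ and $\omega'=(x+h,\lambda')$ in $\Omega_F$, and vectors $u,w$ parallel to $F$ with $|u|=1$. For a small fixed $\zeta_0$,

$$\operatorname{Var}\big(u\cdot\Phi^f(\omega')-w\cdot\Phi^f(\omega)\big)\ge cI,\qquad I=\sum_{l=1}^m\int_{|\zeta|\le\zeta_0}\big|\lambda'_l(u\cdot\zeta)e^{\mathrm i\zeta\cdot h}-\lambda_l(w\cdot\zeta)\big|^2d\zeta.$$

The imaginary parts give $I\ge c|h|^2$. Replacing the exponential by $1$ gives

$$\sqrt I\ge c|\lambda'-(u\cdot w)\lambda|-C|h|\ge c|\lambda'-\lambda|-C|h|,$$

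where the last step uses that the coordinates of $\lambda$ and of $\lambda'$ sum to one. Together these give $I\ge c|\omega-\omega'|^2$. For $w=0$ we have $I\ge c$.

Thus the covariance of $\Phi^f(\omega)$ has eigenvalues at least $c$. The conditional covariance of $\Phi^f(\omega')$ given $\Phi^f(\omega)$ has eigenvalues at least $c|\omega-\omega'|^2$. So one net point belongs to $\mathcal C_t(s)$ with probability at most $C(ts)^j$, and two distinct ones do with probability at most $C(ts)^{2j}|\omega-\omega'|^{-j}$. Since $k\ge1$, summing over dyadic shells gives $\sum_{\omega'\ne\omega}|\omega-\omega'|^{-j}\le Cs^{-j-k}$. This proves the first bound.

By stationarity, the Hessian at $\omega$ is independent of $\Phi^f(\omega)$. It is Gaussian with bounded mean and covariance. Its inner product with a symmetric matrix $M$ on $F$ has variance at least $c\int_{|\zeta|\le\zeta_0}(\zeta^\top M\zeta)^2d\zeta\ge c|M|^2$. Its density is therefore dominated by one integrable function, uniformly in $\omega$. Hence $\psi(\tau)=\sup_\omega\mathbb P(\varsigma(\omega)\le\tau)$ tends to zero, and the second bound follows. $\square$

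**Definition 1.** *Fix $A\ge1$. The design $X$ resolves $(x,s)$ if every $g\in C^q(\mathcal X;\mathbb R^m)$ that vanishes on $X$ satisfies $|Dg|\le A\|g\|s$ on $\mathbb B(x,s)\cap\mathcal X$.*

The next lemma shows that an unresolved ball holds few queries.

**Lemma 2.** *There is a constant $A$ with the following property for large $N$. For every admissible design, $x\in\mathcal X$ and $s\ge N^{-2}$, there is a $\mathcal D$-measurable variable $T(x,s)$ with $\mathbb E[T(x,s)^2\mid f]\le C$. If $(x,s)$ is unresolved, then $\mathbb B(x,2s)$ contains at most $T(x,s)$ non-initial design points.*

**Proof.** Under (S) we use the sampling inequality (Narcowich et al., 2005). If $g$ has Hölder smoothness $q$ and vanishes on a subset of the cube with sufficiently small fill distance $h$, then

$$\|g\|_{C^j}\le Ch^{q-j}\|g\|_{C^q}\qquad\text{for integers }0\le j<q.\tag{4}$$

So the initial design resolves every $(x,s)$ with $s\ge N^{-2}$, and we take $T=0$.

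Under (J), write $\ell$ for the distance from the center $\bar x$ of a step to the current design. Call the step a *trial* if $|\bar x-x|\le4s$ and $0<\ell\le6s$. Suppose a step adds a new point to $\mathbb B(x,2s)$ when this ball already contains one. Then $\ell\le\ell/4+4s$, so the step is a trial.

In a trial, let $y$ be the query and $y_0$ a design point nearest to $\bar x$. Both lie in $\mathbb B(x,10s)$, and $0<|y-y_0|\le2\ell$. We maintain a list of unit vectors, initially empty. While it has fewer than $d$ members, choose a unit vector $v$ orthogonal to them before each trial. The trial *succeeds* if $|v\cdot(y-y_0)|\ge\eta\ell$. In that case we append $(y-y_0)/|y-y_0|$ to the list.

A fraction at least $c_d$ of $\mathbb B(\bar x,\theta\ell)$ lies in $\mathcal X$, and the slab where the trial fails occupies a fraction at most $C_d\eta/\theta$. For small fixed $\eta$, success therefore has probability at least $c_d/2$, conditionally on $f$ and the past. Let $T$ be one plus the number of trials up to the $d$-th success, or up to the end of the design if that comes first. Then $\mathbb E[T^2\mid f]\le C$.

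After $d$ successes the listed vectors form a matrix with absolute determinant at least $(\eta/2)^d$, so its inverse is bounded. Let $g$ vanish on $X$. By Rolle's theorem, the derivative of each $g_l$ in each listed direction vanishes somewhere in $\mathbb B(x,10s)\cap\mathcal X$. Its absolute value is thus at most $11s\|g\|$ on $\mathbb B(x,s)\cap\mathcal X$. Hence $(x,s)$ is resolved for a suitable $A$. $\square$

**Lemma 3.** *Let $B\ge1$ and $t=(4A+2)B$, and let $r\ge N^{-2}$ be a scale. Call a non-initial design point exceptional if it lies in $\mathbb B(x,2s)$ for some scale $s\ge r$ and some $(x,\lambda)\in\mathcal C_t(s)$ with $(x,s)$ unresolved.*

*(i) The number of exceptional points is at most a function $\Xi_B(r)$ of $(f,\mathcal D)$ with $(\mathbb E\,\Xi_B(r)^2)^{1/2}\le CB^dr^{-k}$.*

*(ii) Suppose $\|f\|,\|f'\|\le B$. Let $\omega$ be the lift of $z\in\mathcal X^*(f')$, with $\varrho(z)\le r$. If a design point nearest to $z$ is neither initial nor exceptional, then $\omega$ is within $r$ of $\mathcal C_t(r)$, and $|\Phi^f(\omega)|\le A\|f'-f\|r$.*

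**Proof.** (i) Let $\Xi_B(r)=\sum_{s\ge r}\sum_{(x,\lambda)\in\mathcal C_t(s)}T(x,s)$. Apply Minkowski's inequality and Lemma 2 conditionally on $f$. Then use Lemma 1 and $\sum_{s\ge r}s^{-k}\le2r^{-k}$.

(ii) Put $g=f'-f$, so that $|\Phi^f(\omega)|\le|Dg(z)|\le2B$. Let $s\ge r$ be the smallest scale with $|Dg(z)|\le4ABs$. A net point $(x,\lambda)$ within $s$ of $\omega$ belongs to $\mathcal C_t(s)$. The design point nearest to $z$ lies in $\mathbb B(x,2s)$, so $(x,s)$ must be resolved. Hence

$$|Dg(z)|\le A\|g\|s\le4AB(s/2).$$

Minimality forces $s=r$, which gives both claims. $\square$

From now on $K\in[N^{2/3},N^2]$ and $\varepsilon=K^{-1/k}$. The next two lemmas treat the points far from the design and the points near it. Both hold uniformly over $K$ and over admissible designs.

**Lemma 4.** *There is $C$ such that, for each $R\ge1$ and all large $N$,*

$$\mathbb E\int_{\varrho>R\varepsilon}\varrho\,dp\le CR^{-1/4}\big(K\,\mathbb E\gamma+\varepsilon\big).$$

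**Proof.** Draw $z$ from $\mu_{f'}$, and split according to the scale $r>R\varepsilon$ with $r/2<\varrho(z)\le r$. By (3), the points within $r$ of the initial design contribute at most $Cn_0\log(2K)\,\mathbb E\gamma$ over all scales. This is $o(K)\,\mathbb E\gamma$.

Split the remainder according to the value $B$ of $\beta$, the least power of two that is at least $\max(1,\|f\|,\|f'\|)$. By Lemma 3, $z$ lies in one of at most $Y=\Xi_B(r)+|\mathcal C_t(r)|$ balls of radius $r$ that are determined by $(f,\mathcal D)$. Given $(f,\mathcal D)$, the law of $z$ is $p$. Set $Y_0=K(\varepsilon/r)^{1/4}/B$. By (3), the pair $(r,B)$ contributes at most

$$CY_0\,\mathbb E\gamma+r\,\mathbb P(Y>Y_0,\ \beta=B).$$

The second-moment bounds give

$$\mathbb P(Y>Y_0)\le CB^{2d+2}(\varepsilon/r)^{2k-1/2}\le CB^{2d+2}(\varepsilon/r)^{3/2}.$$

Also $\mathbb P(\beta=B)\le Ce^{-cB^2}$. Using $\min(u,v)\le u^{5/6}v^{1/6}$, the contribution is at most

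$$C(\varepsilon/r)^{1/4}\big(B^{-1}K\,\mathbb E\gamma+\varepsilon B^{2d+2}e^{-cB^2}\big).$$

Summing over $B$ and $r$ completes the proof. $\square$

**Lemma 5.** *Fix $R\ge1$ and $\delta>0$, and let*

$$W=\min_{|S|\le(1+\delta)K}\int_{\varrho\le R\varepsilon}\min\{d_{\min}(S,z),R\varepsilon\}\,p(dz).$$

*Then $\mathbb EW\le\bar e_K+o(\varepsilon)$ as $N\to\infty$.*

**Lemma 6.** *$K^{1/k}\bar e_K\to\kappa<\infty$ as $K\to\infty$, and Theorem 1(c) holds.*

These two lemmas are proved in *Appendix* A.2 and A.3. The last ingredient is a deterministic recursion.

**Lemma 7.** *Let $b\ge1$ and $c_0>0$. Suppose $\sqrt d\ge v_{n_0}\ge\dots\ge v_{N-1}\ge0$ and*

$$v_n\le bK(v_n-v_{n+1})+c_0K^{-1/k}\qquad\text{for }n\le N-2,\ K\in[N^{2/3},N^2].$$

*If $N$ is large in terms of $b,c_0,d,k$, then for $N^{3/4}<n<N$,*

$$v_n\le c_0b^{1/k}(1+1/k)^{1+1/k}(n-N^{3/4})^{-1/k}.$$

**Proof.** Put $K_n=((1+1/k)c_0/v_n)^k$, which is nondecreasing in $n$. Every permitted $K\ge K_n$ gives

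$$v_n-v_{n+1}\ge\frac{v_n}{(k+1)bK}.$$

While $K_n<N^{2/3}$, take $K=N^{2/3}$. The sequence then decays geometrically, so this phase ends by time $n_0+O(N^{2/3}\log N)\le N^{3/4}$. Once $K_n>N^2$, the claim is immediate. In between, take $K=K_n$. Convexity gives

$$v_{n+1}^{-k}-v_n^{-k}\ge kv_n^{-k-1}(v_n-v_{n+1})\ge b^{-1}c_0^{-k}(1+1/k)^{-k-1}.$$

Sum over $n$. $\square$

**Proof of Theorem 1.** Lemma 6 gives (c) and the clairvoyant limit.

For (b), fix $\delta>0$ and choose $R$ with $CR^{-1/4}\le\delta$ in Lemma 4. Applying (2) to the set that attains $W$ gives

$$(1-2\theta)\int_{\varrho\le R\varepsilon}\varrho\,dp\le(1+\delta)K\gamma+W.$$

By Lemmas 4–6, for large $N$ every admissible design satisfies

$$(1-2\theta)\,\mathbb EG\le(1+2\delta)K\,\mathbb E\gamma+(\kappa+2\delta)K^{-1/k}.\tag{5}$$

Let $X_n^+$ be the design that follows the MFDS policy until time $n$ and then makes one greedy step. It is admissible. Write $G_n^+$ and $\gamma_n^+$ for its loss and gain, and put $v_n=\mathbb EV_n=\mathbb EG_n^+$. The condition on $u_n$ gives

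$$v_{n+1}\le\mathbb E(G_n^+-\gamma_n^+)=v_n-\mathbb E\gamma_n^+.$$

So (5), applied to $X_n^+$, yields the hypothesis of Lemma 7 with

$$b=\frac{1+2\delta}{1-2\theta},\qquad c_0=\frac{\kappa+2\delta}{1-2\theta}.$$

Since $\mathcal R_N=v_{N-1}$, letting $N\to\infty$ and then $\delta\to0$ proves (b).

For (a), run greedy MFDS with $\theta=1/4$. By Lemma 7, its expected loss at time $\lceil\delta N/2\rceil$ is at most $C_\delta N^{-1/k}$. The subsequent expected gains sum to at most this amount. Hence some deterministic time $n\le\delta N$ has $\mathbb E\gamma_n\le C_\delta N^{-1-1/k}$.

At that time set $K=(1-\delta)N/(1+\delta)$, and query the set attaining $W$. This set depends only on the data and fits within the budget. By Lemmas 4 and 5, the risk is at most

$$\bar e_K+C_\delta R^{-1/4}\varepsilon+o(\varepsilon).$$

Let $N\to\infty$, then $R\to\infty$, then $\delta\to0$. The matching lower bound is $\mathcal R_N\ge\bar e_N$. $\square$

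## 5 MATÉRN PRIORS WITHOUT JITTER

For unmodified MFDS with finitely smooth priors we prove a weaker statement. Call $f$ *regular* if two conditions hold at every weak Pareto point $z$. First, $z$ is interior. Second, $\nabla^2(\lambda\cdot f)(z)$ is positive definite on $\ker Df(z)$ whenever $\lambda\in\Delta$ and $\nabla(\lambda\cdot f)(z)=0$. This is the usual second-order sufficient condition.

**Theorem 2.** *Let $\theta=0$ and $h_N\le N^{-a}$ for some $a>0$. Suppose the paths are $C^{2+\alpha}$ for some $\alpha>0$, as for Matérn kernels with $\nu>2$. For every weighting and every MFDS policy,*

$$N^{1/k}\,\mathbf 1\{f\text{ is regular}\}\int d_{\min}(X_N,z)\,\mu_f(dz)$$

*is bounded in probability.*

The following deterministic statement replaces Lemma 3. In this section, constants may also depend on $f_0$.

**Lemma 8.** *Each regular $f_0$ is the center of an open $C^2$-ball $\mathcal U$ with the following property. Take any finite $X$, any $0<r\le\sqrt d$, and any family of functions in $\mathcal U$ that agree on $X$. All their Pareto points within distance $r$ of $X$ can be covered by $Cr^{-k}$ balls of radius $r$.*

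**Proof.** Let $P$ be the orthogonal projection onto $(1,\dots,1)^\perp$. The pairs $(z,\lambda)$ in the definition of regularity form a compact set. At each of them $\ker PDf_0=\ker Df_0$, because $\lambda^\top Df_0=0$. By compactness, there is one $M$ for which $\nabla^2(\lambda\cdot f_0)+M(PDf_0)^\top PDf_0$ is positive definite at all these pairs.

As $f\to f_0$, the lifts of Pareto points of $f$ accumulate only in this compact set. Taylor's theorem therefore gives $\mathcal U$ and $\delta>0$ such that, for $f\in\mathcal U$ and each of its lifts $(z,\lambda)$,

$$\lambda\cdot(f(x)-f(z))+M|P(f(x)-f(z))|^2\ge c|x-z|^2\qquad\text{if }|x-z|\le\delta.\tag{6}$$

We may assume $r\le\delta/2$. Take two members $f,f'$ of the family, with lifts $(z,\lambda)$ and $(z',\lambda')$ satisfying $|z-z'|\le\delta/2$. Let $y,y'\in X$ be within $r$ of $z,z'$, and put $w=f(y')-f(y)=f'(y')-f'(y)$.

We have $|f(y)-f(z)|\le Cr$ and $|\lambda\cdot(f(y)-f(z))|\le Cr^2$. So (6) at $x=y'$ gives

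$$\lambda\cdot w+2M|Pw|^2\ge\tfrac c2|z-z'|^2-Cr^2.$$

Add the symmetric inequality. With $u=4MPf(y)-\lambda$ and $u'=4MPf'(y')-\lambda'$, the result is

$$(u'-u)\cdot w\ge c|z-z'|^2-Cr^2.$$

Since $|w|\le C(|z-z'|+r)$, the condition $|u-u'|\le r$ forces $|z-z'|\le Cr$. The vectors $u$ lie in a bounded part of one $k$-dimensional affine space. Partition that part into $Cr^{-k}$ sets of diameter $r$, and partition $\mathcal X$ into boundedly many sets of diameter $\delta/2$. The cover follows. $\square$

**Proof of Theorem 2.** Let $\mathcal U$ have radius $2\eta$, and let $\mathcal U'$ be the concentric ball of radius $\eta$. Countably many such $\mathcal U'$ cover the regular functions, so it suffices to treat one.

Let $\mathcal E$ be the event that $\mathbb P(f\notin\mathcal U\mid\mathcal D_{n_0})\le N^{-2}$. With $f'$ drawn given $\mathcal D_{n_0}$, inequality (4) and Fernique's theorem give

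$$\mathbb P(f\in\mathcal U',\ \mathcal E^c)\le N^2\,\mathbb P(\|f-f'\|_{C^2}\ge\eta)\to0.$$

Lemma 8 and (3), summed over the scales above $\varepsilon$, show that every design satisfies

$$G\le CK\gamma+\varepsilon+\sqrt d\;\mathbb P(f\notin\mathcal U\mid\mathcal D).$$

On $\mathcal E$, the last term has expectation at most $\sqrt d\,\varepsilon$ given $\mathcal D_{n_0}$. Repeat the argument after (5), conditionally on $\mathcal D_{n_0}$. It bounds the conditional expected loss by $CN^{-1/k}$ on $\mathcal E$. Markov's inequality finishes the proof. $\square$

## 6 CONCLUSIONS & FUTURE RESEARCH

To first order, covering an unknown Pareto set under a twice differentiable GP prior costs exactly as much as quantizing a known one. One-step planning loses at most a factor that is independent of the input dimension and of the kernel.

The results assume exact evaluations, a correct prior and exact posterior expectations. They are asymptotic, and the budget at which they take effect may grow with $d$ and $1/\theta$. We have not shown that the factor in Theorem 1(b) is sharp. For Matérn priors with $\theta=0$ we obtain the rate only in probability and only on regular objectives. Whether Theorem 1(b) holds in that case remains open.

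## REFERENCES

Anonymous. Bayesian optimization by minimum filling distance search. Manuscript, n.d.

A. D. Aydın. Asymptotics of the quantization problem on metric measure spaces. arXiv:2503.18779, 2025.

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

J. Bect, F. Bachoc and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 2019.

A. R. Conn, K. Scheinberg and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, 2009.

A. L. Custódio, Y. Diouane, R. Garmanjani and E. Riccietti. Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. arXiv:1909.08099, 2019.

C. Dellacherie. *Ensembles analytiques, capacités, mesures de Hausdorff*. Springer, 1972.

L. Dubins and D. Freedman. Measurable sets of measures. *Pacific J. Math.*, 1964.

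D. Golovin and Q. Zhang. Random hypervolume scalarizations for provable multi-objective black box optimization. *ICML*, 2020.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

H. Luschgy and G. Pagès. Greedy vector quantization. *J. Approx. Theory*, 2015.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

F. J. Narcowich, J. D. Ward and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, 2005.

G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.

A. Nika, S. Elahi, Ç. Ararat and C. Tekin. Beyond grids: multi-objective Bayesian optimization with adaptive discretization. arXiv:2006.14061, 2020.

B. Paria, K. Kandasamy and B. Póczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. *UAI*, 2019.

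D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.

S. Smale. Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In *Dynamical Systems*, 1973.

S. Takeno. Towards regret guarantees for one-step lookahead Bayesian optimization. arXiv:2606.00956, 2026.

H. Wang, J. Branke and M. Poloczek. MOBO-CAPS: multi-objective Bayesian optimization with cardinality-aware Pareto selection. arXiv:2611.19999, 2026.

# A APPENDIX

## A.1 RELATED WORKS

Guarantees for multi-objective BO usually measure error in the objective space. They concern scalarized regret (Paria et al., 2019), hypervolume regret (Golovin & Zhang, 2020; Wang et al., 2026) or approximate domination (Nika et al., 2020). These analyses go through information gain or posterior variances, and for Matérn kernels their exponents depend on $d$. Bounds for direct search concern approximate criticality (Custódio et al., 2019). Among results on one-step Bayes policies, Bect et al. (2019) prove consistency, and Takeno (2026) bounds the simple regret of a regularized variance-reduction policy. We know of no earlier sharp rate or constant for covering the Pareto set of a GP in the design space.

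The closest work treats a *known* measure. Luschgy & Pagès (2015) prove the rate $N^{-1/d}$ for greedy quantization, using a recursion of the kind in Lemma 7. Aydın (2025) proves Zador's theorem for rectifiable measures, which we use in A.3. Inequality (2) adapts the comparison argument of Nemhauser et al. (1978).

Several other ideas are borrowed. Lemma 1 is a discrete Kac–Rice estimate (Azaïs & Wschebor, 2009). Definition 1 reflects the poised sets of derivative-free optimization (Conn et al., 2009). Comparing the truth with a posterior draw follows Russo & Van Roy (2014). The vector $u$ in Lemma 8 is a version of the parametrization of Minty (1962).

## A.2 PROOF OF LEMMA 5

**Proof.** Take any sequence of admissible designs and values $K$, indexed by $N$ and run on the same $f$. It suffices to prove the claim along a subsequence.

**Posterior concentration.** Let $\Psi$ be a measurable map from $C^q$ to a separable metric space. We claim that $\Psi(f')\to\Psi(f)$ in probability. By Lusin's theorem, $\Psi$ is continuous on a compact set of prior probability arbitrarily close to one. On that set, compactness and $h_N\to0$ force functions that agree on the initial design to have uniformly close images. Both $f$ and $f'$ have the prior law, so the claim follows.

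A *cell* is the intersection of some $\Omega_F$ with a half-open dyadic cube of $\mathbb R^{d+m}$. Cells are convex, and there are countably many. Lift $\mu_f$, restrict it to a cell $U$, and project it to $\Delta$. Write the Lebesgue decomposition of the result as

$$a_f^U(\lambda)\,d\lambda+\sigma_f^U.$$

This decomposition is measurable in $f$ (Dubins & Freedman, 1964). Let $\Psi(f)$ consist of $f$, all $a_f^U\in L^1(\Delta)$, and all $\sigma_f^U$ in the weak topology. Pass to a subsequence along which $\Psi(f')\to\Psi(f)$ almost surely.

**Exceptional and degenerate points.** Fix $\alpha\in(0,1)$, and choose $B$ with $\mathbb P(\|f\|>B-1)\le\alpha$. For parameters $R'\ge R$ and $\tau>0$, take the scale $r\in[R'\varepsilon,2R'\varepsilon)$ in Lemma 3. Define three sets.

- $S_0$ attains $e_K(\mu_f)$.
- $S_1$ is an $\alpha\varepsilon$-net of the $R\varepsilon$-balls around the initial and exceptional points.
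- $S_2$ is an $\alpha\varepsilon$-net of the balls $\mathbb B(x,r)$ with $(x,\lambda)\in\mathcal C_t(r)\cap\{\varsigma\le\tau\}$.

By Lemmas 1 and 3, $|S_1|+|S_2|$ is bounded by a function of $(f,\mathcal D)$ whose mean is at most

$$C(R/\alpha)^d\big(n_0+B^dR'^{-k}K\big)+C(R'/\alpha)^dB^d\psi(\tau)K.$$

Choose $R'$ large and then $\tau$ small, so that this is at most $\alpha\delta K/2$ for large $N$. Then there is an event $\mathcal A_N$, determined by $(f,\mathcal D)$ and of probability at least $1-2\alpha$, on which $\|f\|\le B-1$ and $|S_1|+|S_2|\le\delta K/2$.

**Good cells.** Now fix $f$ with $\|f\|\le B-1$. The remaining choices may depend on $f$. Partition each $\Omega_F$ into finitely many cells on which the Hessian oscillates by at most $\tau/4$ in operator norm. Call a cell *good* if $\varsigma\ge3\tau/4$ somewhere in it. For $\omega=(x,\lambda)$ and $\omega'=(x',\lambda')$ in a good cell, integration along the segment gives

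$$\tfrac\tau2|x-x'|\le|\Phi^f(\omega)|+|\Phi^f(\omega')|+B|\lambda-\lambda'|.\tag{7}$$

Set $\alpha'=\alpha\tau/(2B+4)$ and $U^\circ=\{\omega\in U:|\Phi^f(\omega)|\le\alpha'\varepsilon\}$. For two points of $U^\circ$ with $U$ good,

$$|\lambda-\lambda'|\le\alpha'\varepsilon\quad\Longrightarrow\quad|x-x'|\le\alpha\varepsilon.\tag{8}$$

Sums over $U$ below run over the good cells.

**The singular part.** All but mass $\alpha$ of $\sum_U\sigma_f^U$ lies on a compact Lebesgue-null subset of $\Delta$. Cover this set by a finite union $O$ of open balls, with the sum of the $k$-th powers of their radii as small as needed. For large $N$, the set $O$ is then covered by an arbitrarily small multiple of $K$ sets of diameter $\alpha'\varepsilon$. By (8), there is $S_3$ with $|S_3|\le\delta K/2$ such that $d_{\min}(S_3,x)\le\alpha\varepsilon$ whenever $(x,\lambda)\in U^\circ$, $U$ is good and $\lambda\in O$.

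Put $S=S_0\cup S_1\cup S_2\cup S_3$. This set is determined by $(f,\mathcal D)$, and on $\mathcal A_N$ it has at most $(1+\delta)K$ points.

**The absolutely continuous part.** Define

$$\phi_U(\lambda)=\min\big\{R\varepsilon,\ \inf\{d_{\min}(S_0,x):(x,\lambda)\in U^\circ\}\big\}.$$

This function is Borel, since $U^\circ$ is $\sigma$-compact. Lifts of Pareto points of $f$ are zeros of $\Phi^f$. Therefore

$$\sum_U\int\phi_U\,a_f^U\,d\lambda\le e_K(\mu_f).\tag{9}$$

For almost every $f$, with conditional probability tending to one, we have $\|f'\|\le B$, $A\|f'-f\|r\le\alpha'\varepsilon$, and

$$\sum_U\Big(\|a_{f'}^U-a_f^U\|_{L^1}+\sigma_{f'}^U(\Delta\setminus O)\Big)\le2\alpha.\tag{10}$$

The last bound uses the portmanteau theorem for the closed set $\Delta\setminus O$.

For such $f'$, take $z\in\mathcal X^*(f')$ with $\varrho(z)\le R\varepsilon$ and lift $\omega=(z,\lambda)$. Suppose $z$ is farther than $\alpha\varepsilon$ from $S_1\cup S_2$. By Lemma 3, $|\Phi^f(\omega)|\le\alpha'\varepsilon$, and $\omega$ is within $r$ of a point where $\varsigma>\tau$. For large $N$, uniform continuity of the Hessian then places $\omega$ in $U^\circ$ for a good cell $U$. Using $S_3$ when $\lambda\in O$, and (8) otherwise, we obtain in every case

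$$\min\{d_{\min}(S,z),R\varepsilon\}\le\alpha\varepsilon+\sum_U\mathbf 1\{\omega\in U,\ \lambda\notin O\}\,\phi_U(\lambda).$$

By (9) and (10), the $\mu_{f'}$-integral of the right side is at most $e_K(\mu_f)+3R\alpha\varepsilon$. Average over $f'$ given $(f,\mathcal D)$, bounding the integrand by $R\varepsilon$ for the remaining $f'$. This gives, almost surely,

$$\limsup_N\ \varepsilon^{-1}\,\mathbb E\big[\mathbf 1_{\mathcal A_N}(W-e_K(\mu_f))_+\mid f\big]\le3R\alpha.$$

Since $W\le R\varepsilon$, the reverse Fatou lemma yields $\limsup_N(\mathbb EW-\bar e_K)/\varepsilon\le5R\alpha$. Let $\alpha\to0$. $\square$

## A.3 PROOF OF LEMMA 6

**Proof.** We use the following case of Aydın (2025, Theorem 1.7). *If a finite measure $\mu$ on $\mathbb R^d$ is carried by finitely many Lipschitz images of bounded subsets of $\mathbb R^k$, then $K^{1/k}e_K(\mu)\to Q(\mu)$.* The quantizability hypothesis of that theorem holds here, because every $\nu\le\mu$ satisfies $e_K(\nu)\le C_\mu\,\nu(\mathbb R^d)K^{-1/k}$.

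Let $\Sigma_\tau\subset\mathcal X$ be the projection of $\{\Phi^f=0,\ \varsigma\ge\tau\}$. By (7), it is a finite union of Lipschitz images of subsets of $\Delta$. Let $\mu^\tau$ be the restriction of $\mu_f$ to $\Sigma_\tau$.

Suppose $\|f\|\le B$. For every scale $s$, the set $\mathcal X^*(f)$ is covered by $|\mathcal C_{2B}(s)|$ balls of radius $s$. For all small $s$, depending on $f$, the set $\mathcal X^*(f)\setminus\Sigma_\tau$ is covered by $|\mathcal C_{2B}(s)\cap\{\varsigma\le2\tau\}|$ such balls. Lemma 1 and Fatou's lemma give

$$\mathbb E\big[\mathcal H^k(\mathcal X^*(f)\setminus\Sigma_\tau);\ \|f\|\le B\big]\le CB^d\psi(2\tau).$$

So, almost surely, $\mathcal X^*(f)$ has finite volume and is exhausted by the sets $\Sigma_\tau$ up to an $\mathcal H^k$-null set. Hence $Q(\mu^\tau)\uparrow Q(\mu_f)$ as $\tau\downarrow0$. The limit is finite by Hölder's inequality.

Clearly $e_K(\mu_f)\ge e_K(\mu^\tau)$. Conversely, fix $\delta>0$, and choose $B$ large and then $\tau$ small. Use the second cover with $s\in[\delta K^{-1/k},2\delta K^{-1/k})$. By Lemma 1 and Markov's inequality, it needs at most $\delta K$ balls with probability at least $1-\delta-o(1)$. On that event,

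$$e_K(\mu_f)\le e_{(1-\delta)K}(\mu^\tau)+2\delta K^{-1/k}.$$

Therefore $K^{1/k}e_K(\mu_f)\to Q(\mu_f)$ in probability.

The first cover and Lemma 1 give, for $R\ge1$,

$$\mathbb P\big(K^{1/k}e_K(\mu_f)>2R\big)\le Ce^{-cB^2}+CB^{2d}R^{-2k}.$$

With $B=R^{1/(4d)}$, the right side is $O(R^{-3/2})$. The variables are thus uniformly integrable, and $K^{1/k}\bar e_K\to\kappa<\infty$.

For the volume weighting, $Q(\mu_f)=Z_k\mathcal H^k(\mathcal X^*(f))^{1/k}$, including when the volume is zero. It remains to prove positivity. The Cameron–Martin space of each $f_l$ contains the real Fourier transforms of smooth functions supported near the origin. These approximate every polynomial in $C^2(\mathcal X)$, so the prior has full support in $C^2$.

Take affinely independent interior points $y_1,\dots,y_m$. With positive probability, every $f_l$ is as close as we like in $C^2$ to $|x-y_l|^2$. Each $\lambda\cdot f$ then has a unique minimizer $x(\lambda)$, which is interior and Pareto optimal. Its equation is

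$$x-\sum_l\lambda_ly_l=\chi(x,\lambda),$$

where $\chi$ has an arbitrarily small Lipschitz constant. Hence $|x(\lambda)-x(\lambda')|\ge c|\lambda-\lambda'|$, and so $\mathcal H^k(\mathcal X^*(f))>0$. $\square$
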